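\documentclass{article}

\usepackage{microtype}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[compress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\sign}{sign}
\newcommand{\fD}{f_{\mathcal{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sparsified Updates Can Attain the Optimal Rate of Differentially-Private Non-Convex Learning with Sparse Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small a differentially-private algorithm can make the gradient of a smooth non-convex empirical loss in high dimension when each of the $n$ records has an $s$-sparse gradient. The best known nearly dimension-independent rate decays as $(\epsilon n)^{-1/4}$ and requires approximate privacy. Its optimality was left open by Ghazi, Guzm\'an, Kamath, Kumar, and Manurangsi. We prove that the correct exponent is $1/2$, even under pure privacy. Our algorithm takes logarithmically many sparse steps, each half as long as the previous one and subject to a stronger sparsity penalty. With a matching lower bound, it shows that the optimal gradient norm under $\epsilon$-differential privacy in dimension $d$ is $\min\{1,\sqrt{s/(\epsilon n)},\sqrt{sd}/(\epsilon n)\}$ up to logarithmic factors. This algorithm is not computationally efficient. Under $(\epsilon,\delta)$-differential privacy, we obtain the rate $(s\log(1/\delta))^{1/4}/\sqrt{\epsilon n}$ in polynomial time, with no dependence on $d$. In high dimension, this rate is optimal up to a constant factor whenever $e^{-s}\leq\delta\leq\epsilon^2/(8s)$.
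\end{abstract}

\section{Introduction}
Models for recommendation, advertising, and language keep many of their parameters in embedding tables. A training record reads only a few rows of these tables, so its gradient is sparse even when the model is very large. The records are often personal, which has led to interest in training such models with differential privacy~\cite{zhang2021wide,ghazi2023sparsity}.

The loss functions of these models are not convex. The usual goal is therefore an approximate stationary point, i.e., a parameter at which the empirical loss has a small gradient. For general smooth losses, the gradient norm that can be reached privately grows polynomially with the number of parameters $d$~\cite{arora2023faster}. Such guarantees say little about large embedding models.

Ghazi et al.~\cite{ghazi2024sparse} showed that sparsity of the individual gradients removes almost all of this dependence. For $n$ records with $s$-sparse gradients, their $(\epsilon,\delta)$-differentially-private algorithm reaches a gradient norm of order
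\begin{align}\label{eqn:old}
\frac{(s\log(d/s)\log^3(1/\delta))^{1/8}}{(\epsilon n)^{1/4}},
\end{align}
omitting the constants of the loss and logarithms of $n$. This is roughly the square root of the error of privately estimating a single gradient. They listed the optimality of~\eqref{eqn:old} among their open questions and noted that variance reduction, the known route to faster rates, appears incompatible with their method. They gave no non-convex guarantee under pure privacy, i.e., for $\delta=0$.

We answer this question starting from an idea of Farokhi~\cite{farokhi2020}: if an update is sparsified before it is released, the price of privacy depends on the number of retained entries and only logarithmically on $d$. In~\cite{farokhi2020}, the update consists of the $\kappa$ largest entries of the gradient. Hard thresholding is discontinuous, and the resulting bound does not decrease with $n$. We instead draw a sparse sign vector with the exponential mechanism. Each candidate is scored by the loss that later, shorter steps could reach from it, and is charged for every non-zero entry. The step size halves and the charge increases at each iteration. The increasing charge preserves approximate stationarity from one scale to the next, so a logarithmic number of iterations suffices and composition costs little.

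\begin{theorem}[Informal]
Consider Lipschitz and smooth, possibly non-convex, losses with $s$-sparse gradients and bounded initial suboptimality. Treat the Lipschitz, smoothness, and suboptimality bounds as constants. The smallest expected gradient norm achievable with $\epsilon$-differential privacy is, up to logarithmic factors,
\begin{align*}
\min\bigg\{1,\ \sqrt{\frac{s}{\epsilon n}},\ \frac{\sqrt{sd}}{\epsilon n}\bigg\}.
\end{align*}
With $(\epsilon,\delta)$-differential privacy, $d\geq \epsilon n\sqrt{s}$, and $e^{-s}\leq\delta\leq\epsilon^2/(8s)$, it is, up to a constant factor,
\begin{align*}
\min\bigg\{1,\ \frac{(s\log(1/\delta))^{1/4}}{\sqrt{\epsilon n}}\bigg\}.
\end{align*}
\end{theorem}

The two parts of Theorem~\ref{tho:1} rest on different mechanisms. Under pure privacy, sparsified updates make every entry of the gradient as small as $\sqrt{s}/(\epsilon n)$, up to logarithms. This is the accuracy with which the Laplace mechanism releases one gradient at one fixed point. It needs only an $\ell_1$ bound on the gradients, and smoothness enters only through a logarithm. Under approximate privacy, we observe that a smooth function with sparse gradients also has sparse Hessians. As a consequence, ordinary noisy gradient descent attains the square of~\eqref{eqn:old} with fewer logarithmic factors. Our lower bounds use convex losses, so in these regimes non-convexity costs at most logarithmic factors.

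\section{Related Work}
The closest study is~\cite{ghazi2024sparse}, whose setting we adopt. Besides~\eqref{eqn:old}, it gives nearly optimal rates for sparse mean estimation and nearly dimension-independent rates for convex losses. An earlier non-convex bound, also decaying as $n^{-1/4}$, needs sparsity of gradients summed over groups of records~\cite{zhang2021wide}. Sparse private updates are analyzed for convex losses in~\cite{farokhi2020} and, through greedy coordinate descent, in~\cite{mangold2023}. Neither paper considers stationary points of non-convex losses. We take from~\cite{farokhi2020} the principle of sparsifying what is released, but not its compressed sensing decoder.

Without sparsity, noisy gradient descent gives a gradient norm of order $(\sqrt{d}/(\epsilon n))^{1/2}$ under approximate privacy~\cite{wang2017}. Variance reduction improves the exponent to $2/3$~\cite{arora2023faster}, and a warm start from the exponential mechanism gives further gains~\cite{lowy2024}. Non-smooth losses are treated in~\cite{kornowski2024}. All of these bounds are polynomial in $d$. It is known that the dimension can be replaced by the trace of the Hessian when a bound on this trace is assumed~\cite{ma2022,zhang2024dpzero}. Our result for approximate privacy uses that argument. What we add is that the trace bound follows from gradient sparsity, and that the resulting rate is tight. Square-root rates under pure privacy were recently established for statistical queries~\cite{fitzsimons2026,zou2026}, by methods based on multiplicative weights.

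Our algorithm for pure privacy has several familiar components. These are the exponential mechanism~\cite{mcsherry2007}, geometrically shrinking steps as in private localization~\cite{feldman2020}, and soft minima over neighborhoods as in local-entropy and multilevel Gibbs methods~\cite{chaudhari2017,asadi2020}. Certifying stationarity by coordinate moves is standard in direct search~\cite{kolda2003}, and obtaining it from a norm penalty goes back to Ekeland~\cite{ekeland1974}. The new step is the induction across scales in Proposition~\ref{prop:utility}.

The lower bound combines existing techniques: the block construction of~\cite{ghazi2024sparse}, a reduction from mean estimation to stationarity as in~\cite{arora2023faster}, and fingerprinting~\cite{bun2014,dwork2015,bun2017} with the group privacy argument of~\cite{steinke2016}. We include its proof to track all the parameters.

\section{Differentially-Private Non-Convex Learning}
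Let $\mathcal{D}=(z_1,\dots,z_n)\in\mathcal{Z}^n$ be a private dataset and let $\ell(\theta;z)$ be the loss of parameter $\theta\in\R^d$ on record $z$. The empirical loss is
\begin{align*}
\fD(\theta):=\frac1n\sum_{i=1}^n\ell(\theta;z_i).
\end{align*}
We write $\|u\|_0$ for the number of non-zero entries of $u$. Logarithms are natural unless a base is shown. The integer $s\in\{1,\dots,d\}$ and the constants $L,H,\Gamma>0$ below are public.

\begin{assumption}\label{assum:sparse}
For every $z$, the function $\ell(\cdot;z)$ is differentiable, with $\|\nabla\ell(\theta;z)\|_0\leq s$ and $\|\nabla\ell(\theta;z)\|_2\leq L$ for all $\theta$.
\end{assumption}

\begin{assumption}\label{assum:smooth}
$\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z)\|_2\leq H\|\theta-\theta'\|_2$ for all $\theta,\theta',z$.
\end{assumption}

\begin{assumption}\label{assum:gap}
$\fD(0)-\inf\fD\leq\Gamma$.
\end{assumption}

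The support of the gradient may depend on both $z$ and $\theta$. Assumption~\ref{assum:gap} is used only for accuracy; privacy holds for all datasets. Define
\begin{align*}
G:=\sqrt{s}L,\qquad L_0:=\min\{L,\sqrt{H\Gamma}\}.
\end{align*}
Assumption~\ref{assum:sparse} gives $\|\nabla\ell\|_1\leq G$, so each loss is $G$-Lipschitz with respect to $\|\cdot\|_\infty$. A gradient step of size $1/H$ lowers $\fD$ by at least $\|\nabla\fD\|_2^2/(2H)$. Hence the data-independent output $\theta=0$ satisfies
\begin{align}\label{eqn:trivial}
\|\nabla\fD(0)\|_2\leq\min\{L,\sqrt{2H\Gamma}\}\leq\sqrt2L_0.
\end{align}

\begin{definition}[Differential Privacy~\cite{dwork2014}]
An algorithm $\mathcal{A}$ is $(\epsilon,\delta)$-differentially private if
$\Prob\{\mathcal{A}(\mathcal{D})\in\mathbb{S}\}\leq e^\epsilon\,\Prob\{\mathcal{A}(\mathcal{D}')\in\mathbb{S}\}+\delta$
for all measurable $\mathbb{S}$ and all $\mathcal{D},\mathcal{D}'\in\mathcal{Z}^n$ that differ in one record. When $\delta=0$, we call it $\epsilon$-differentially private.
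\end{definition}

We begin with pure privacy. For a failure probability $\beta\in(0,1/2]$, set
\begin{align*}
T:=\bigg\lceil\log_2\bigg(2+\frac{H\Gamma\epsilon^2n^2}{G^2}\bigg)\bigg\rceil,\quad
\Lambda:=\log\frac{4dT}{\beta},\quad
b:=\frac{8GT}{\epsilon n},\quad
r_k:=\frac{\Gamma}{2^kb}.
\end{align*}
At iteration $k\in\{1,\dots,T\}$, the parameter moves by $r_ku$ for some $u$ in $\mathbb{U}:=\{-1,0,1\}^d$. The update is sparsified by the weight
\begin{align*}
w_k(u):=\exp(-k\Lambda\|u\|_0).
\end{align*}
Candidates are scored by functions defined backward in time. Let $V_T:=\fD$ and, for $k=T,\dots,1$,
\begin{align}\label{eqn:value}
V_{k-1}(\theta):=-br_k\log\sum_{u\in\mathbb{U}}w_k(u)\exp\bigg(-\frac{V_k(\theta+r_ku)}{br_k}\bigg).
\end{align}
Thus $V_k(\theta)$ is a soft minimum of the loss over the points reachable from $\theta$ after iteration $k$. Algorithm~\ref{alg:1} gives the procedure. All sums in it are finite, but they have exponentially many terms.

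\begin{algorithm}[t]
\caption{\label{alg:1} Coarse-to-fine sparsified updates with pure privacy.}
\begin{algorithmic}[1]
\REQUIRE Dataset $\mathcal{D}$, privacy budget $\epsilon$, failure probability $\beta$
\ENSURE Approximate stationary point $\theta[T]$
\STATE $\theta[0]\leftarrow0$
\FOR{$k=1,\dots,T$}
\STATE Draw $u[k]=u\in\mathbb{U}$ with probability proportional to
\[w_k(u)\exp\big(-V_k(\theta[k-1]+r_ku)/(br_k)\big)\]
\STATE $\theta[k]\leftarrow\theta[k-1]+r_ku[k]$
\ENDFOR
\STATE Return $\theta[T]$
\end{algorithmic}
\end{algorithm}

The losses need not be bounded. Privacy holds because the scores at iteration $k$ involve only points within distance $2r_k$ of the current iterate.

\begin{proposition}\label{prop:privacy}
Under Assumption~\ref{assum:sparse}, Algorithm~\ref{alg:1} satisfies $\epsilon$-differential privacy.
\end{proposition}

\begin{proof}
Let $\mathcal{D}'$ differ from $\mathcal{D}$ in one record, and let $V_k'$ be its score functions. The function $h:=\fD-f_{\mathcal{D}'}$ is $(2G/n)$-Lipschitz with respect to $\|\cdot\|_\infty$. We claim that
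\begin{align}\label{eqn:sens}
|V_k(\theta)-V_k'(\theta)-h(\theta)|\leq 2Gr_k/n\quad\text{for all }\theta\text{ and }k.
\end{align}
For $k=T$, the left-hand side is zero. If~\eqref{eqn:sens} holds for $k$, then, for every $u\in\mathbb{U}$,
\begin{align}\label{eqn:sens2}
|V_k(\theta+r_ku)-V_k'(\theta+r_ku)-h(\theta)|\leq 4Gr_k/n=2Gr_{k-1}/n.
\end{align}
The right-hand side of~\eqref{eqn:value} is increasing in each of the values $V_k(\theta+r_ku)$, and adding a constant to all of them adds the same constant to it. So~\eqref{eqn:sens2} implies~\eqref{eqn:sens} for $k-1$.

Fix $\theta[k-1]$. By~\eqref{eqn:sens2}, the unnormalized probabilities in Step~3 under the two datasets agree within $\exp(\pm4G/(nb))$, apart from a factor that does not depend on $u$. That factor cancels on normalization. The ratio of the probabilities is therefore at most $\exp(8G/(nb))=\exp(\epsilon/T)$. Multiplying over the $T$ iterations proves the result.
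\end{proof}

We next bound the gradient at the output. The proof maintains that no single-coordinate move of length $r_k$ lowers $V_k$ by much.

\begin{proposition}\label{prop:utility}
Under Assumptions~\ref{assum:sparse}--\ref{assum:gap}, Algorithm~\ref{alg:1} has the following properties.
\begin{itemize}
\item[(i)] With probability at least $1-\beta$,
\begin{align*}
\|\nabla\fD(\theta[T])\|_\infty\leq\tau:=\frac{24\,GT^2\Lambda}{\epsilon n}.
\end{align*}
\item[(ii)] $\E\{\fD(\theta[T])\}-\inf\fD\leq5\Gamma/4$.
\item[(iii)] With probability at least $1-\beta$, every update $u[k]$ has at most $\kappa:=\lceil\epsilon n/(8T)\rceil$ non-zero entries.
\end{itemize}
\end{proposition}

\begin{proof}
Let $q:=2de^{-\Lambda}=\beta/(2T)\leq1/4$. For every $k\geq1$,
\begin{align}\label{eqn:mass}
\sum_{u\in\mathbb{U}}w_k(u)=(1+2e^{-k\Lambda})^d\leq e^q\leq e^{1/4}.
\end{align}
Keeping only $u=0$ in~\eqref{eqn:value} gives $V_{k-1}\leq V_k$. Also, \eqref{eqn:mass} gives $\inf V_{k-1}\geq\inf V_k-br_k/4$. Since $\sum_{k=1}^Tbr_k\leq br_0=\Gamma$, we obtain
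\begin{align}\label{eqn:V0}
V_0(0)\leq\fD(0),\qquad\inf V_0\geq\inf\fD-\Gamma/4.
\end{align}

To prove (i), let $\mathbb{V}$ be the set of the $2d$ signed standard basis vectors. For $k=0,\dots,T$, let $\mathcal{E}_k$ be the event that
\begin{align*}
V_k(\theta[k])-V_k(\theta[k]+r_kv)\leq(k+1)\Lambda br_k\quad\text{for all }v\in\mathbb{V}.
\end{align*}
For $k=0$, the left-hand side is at most $5\Gamma/4$ by~\eqref{eqn:V0}, and the right-hand side is $\Lambda\Gamma\geq\Gamma\log8$. So $\mathcal{E}_0$ always holds.

Now take $k\geq1$ and condition on a value $\theta=\theta[k-1]$ for which $\mathcal{E}_{k-1}$ holds. Fix $v\in\mathbb{V}$ and write
\begin{align*}
a:=k\Lambda,\qquad
\phi(x):=\exp\bigg(-\frac{V_k(\theta+r_kx)}{br_k}\bigg),\qquad
Z:=\sum_{u\in\mathbb{U}}w_k(u)\phi(u).
\end{align*}
Then $Z=\exp(-V_{k-1}(\theta)/(br_k))$, and $u[k]=u$ with probability $w_k(u)\phi(u)/Z$. Because $r_{k-1}=2r_k$, equation~\eqref{eqn:value} and the event $\mathcal{E}_{k-1}$ give
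\begin{align}\label{eqn:shift}
\sum_{u\in\mathbb{U}}w_k(u)\phi(u+2v)=\exp\bigg(-\frac{V_{k-1}(\theta+r_{k-1}v)}{br_k}\bigg)\leq e^{2a}Z.
\end{align}

We need the same sum with the shift $v$ in place of $2v$. There are two kinds of terms. If $\langle u,v\rangle\leq0$, then $u':=u+v$ lies in $\mathbb{U}$ and
\begin{align*}
w_k(u)\phi(u+v)\leq e^aw_k(u')\phi(u').
\end{align*}
These terms add up to at most $e^aZ$. If $\langle u,v\rangle=1$, then $u':=u-v$ lies in $\mathbb{U}$ and has one non-zero entry fewer than $u$, so
\begin{align*}
w_k(u)\phi(u+v)=e^{-a}w_k(u')\phi(u'+2v).
\end{align*}
By~\eqref{eqn:shift}, these terms also add up to at most $e^aZ$. Consequently,
\begin{align*}
\E\bigg\{\frac{\phi(u[k]+v)}{\phi(u[k])}\,\bigg|\,\theta[k-1]=\theta\bigg\}
=\frac1Z\sum_{u\in\mathbb{U}}w_k(u)\phi(u+v)\leq2e^a.
\end{align*}
The inequality defining $\mathcal{E}_k$ fails for $v$ exactly when this ratio exceeds $e^{a+\Lambda}$. By Markov's inequality, that has conditional probability at most $2e^{-\Lambda}$. A union bound over $\mathbb{V}$ gives $\Prob\{\mathcal{E}_{k-1}\setminus\mathcal{E}_k\}\leq4de^{-\Lambda}=\beta/T$. Hence $\Prob\{\mathcal{E}_T\}\geq1-\beta$.

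Recall that $V_T=\fD$. On $\mathcal{E}_T$, Assumption~\ref{assum:smooth} gives, for every $v\in\mathbb{V}$,
\begin{align*}
-\langle\nabla\fD(\theta[T]),v\rangle
&\leq\frac{\fD(\theta[T])-\fD(\theta[T]+r_Tv)}{r_T}+\frac{Hr_T}{2}\\
&\leq(T+1)\Lambda b+\frac{Hr_T}{2}.
\end{align*}
The choice of $T$ ensures $Hr_T\leq G^2/(\epsilon^2n^2b)\leq b$. The right-hand side is therefore at most $3T\Lambda b=\tau$, which proves (i).

For (ii), we keep the notation $\phi$ and $Z$ but condition on an arbitrary value of $\theta[k-1]$. We have
\begin{align*}
\frac{Z}{\phi(u[k])}=\exp\bigg(\frac{V_k(\theta[k])-V_{k-1}(\theta[k-1])}{br_k}\bigg).
\end{align*}
The conditional mean of the left-hand side is $\sum_uw_k(u)\leq e^{1/4}$. Jensen's inequality yields $\E\{V_k(\theta[k])-V_{k-1}(\theta[k-1])\}\leq br_k/4$. Summing over $k$ and using~\eqref{eqn:V0}, we get $\E\{\fD(\theta[T])\}\leq\fD(0)+\Gamma/4$.

For (iii), the recursion~\eqref{eqn:value} is monotone and commutes with translations and with adding constants. Every $V_k$ is thus $G$-Lipschitz with respect to $\|\cdot\|_\infty$. Since $Z\geq\phi(0)$, a vector $u$ is drawn with conditional probability at most $\exp(G/b-\Lambda\|u\|_0)$. At most $(2d)^j$ vectors in $\mathbb{U}$ have $j$ non-zero entries, and $G/b\leq\kappa$. Therefore,
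\begin{align*}
\Prob\{\|u[k]\|_0>\kappa\}\leq e^\kappa\sum_{j>\kappa}q^j\leq2q(eq)^\kappa\leq\beta/T.
\end{align*}
A union bound over $k$ gives (iii).
\end{proof}

The sparsity weight supplies the factor $e^{-a}$ that offsets half of the exponent in~\eqref{eqn:shift}. Without it, this argument would let the slope double at each iteration. With it, the slope grows by only $\Lambda b$.

Besides Assumption~\ref{assum:gap}, the two proofs use only that $\|\nabla\ell\|_1\leq G$ and that $\fD$ is $H$-smooth along each coordinate. They therefore give $\|\nabla\fD(\theta[T])\|_2\leq\sqrt{G\tau}$ with probability $1-\beta$ for gradients that are merely bounded in $\ell_1$. They also cover non-smooth losses that are $G$-Lipschitz with respect to $\|\cdot\|_\infty$. Averaging such a loss over shifts in $[-\varrho,\varrho]^d$ makes it $(G/\varrho)$-smooth along each coordinate and increases $\Gamma$ by at most $G\varrho$. The bound $\sqrt{G\tau}$ then applies to the average of $\nabla\fD$ over $\theta[T]+[-\varrho,\varrho]^d$, with $T$ logarithmic in $1/\varrho$.

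The next result does use exact sparsity. It shows that sparse gradients limit the curvature of the loss.

\begin{proposition}\label{prop:hessian}
Under Assumptions~\ref{assum:sparse} and~\ref{assum:smooth}, for all $\theta\in\R^d$ and $t\geq0$,
\begin{align}
\|\nabla\fD(\theta)\|_1^2&\leq2sH(\fD(\theta)-\inf\fD),\label{eqn:l1}\\
\E\{\fD(\theta+t\xi)\}&\leq\fD(\theta)+sHt^2/2,\label{eqn:heat}
\end{align}
where $\xi$ is a standard Gaussian vector in $\R^d$.
\end{proposition}

\begin{proof}
We use the following facts~\cite{evans2015}. A Lipschitz function $h:\R^d\to\R$ is differentiable almost everywhere, its pointwise gradient is its weak gradient, and $\nabla h=0$ almost everywhere on $\{h=0\}$.

Fix $z$, write $\ell=\ell(\cdot;z)$, and apply these facts to each $\partial_i\ell$. For almost every $\theta$, the Hessian $\nabla^2\ell(\theta)$ exists and has operator norm at most $H$. It is symmetric because weak derivatives commute, and its $i$-th row vanishes whenever $\partial_i\ell(\theta)=0$. It is thus supported on a principal submatrix of size at most $s$. So, for almost every $\theta$ and all $u\in\R^d$,
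\begin{align}\label{eqn:ae}
u^\top\nabla^2\ell(\theta)u\leq sH\|u\|_\infty^2,\qquad
\operatorname{tr}\nabla^2\ell(\theta)\leq sH.
\end{align}

Fix $u$. By Fubini's theorem, for almost every $\theta$, \eqref{eqn:ae} holds at almost every point of the segment from $\theta$ to $\theta+u$. Integrating twice along the segment gives
\begin{align*}
\ell(\theta+u)\leq\ell(\theta)+\langle\nabla\ell(\theta),u\rangle+sH\|u\|_\infty^2/2.
\end{align*}
This extends to every $\theta$ by continuity and to $\fD$ by averaging. With $g=\nabla\fD(\theta)$, the choice $u=-\|g\|_1\sign(g)/(sH)$ proves~\eqref{eqn:l1}.

For $t>0$, Gaussian integration by parts, applied to the Lipschitz functions $\partial_i\ell$, gives
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}\E\{\ell(\theta+t\xi)\}
=\E\{\langle\nabla\ell(\theta+t\xi),\xi\rangle\}
=t\,\E\{\operatorname{tr}\nabla^2\ell(\theta+t\xi)\}\leq tsH.
\end{align*}
Integrating in $t$ and averaging over the records proves~\eqref{eqn:heat}.
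\end{proof}

By~\eqref{eqn:heat}, Gaussian noise in all $d$ coordinates does no more harm than it could in dimension $s$. This holds even though the support of the Hessian changes with $\theta$. We apply it to standard noisy gradient descent, recalled in Algorithm~\ref{alg:2}.

\begin{algorithm}[t]
\caption{\label{alg:2} Noisy gradient descent tuned to the sparsity level.}
\begin{algorithmic}[1]
\REQUIRE Dataset $\mathcal{D}$, privacy parameters $\epsilon$ and $\delta$
\ENSURE Approximate stationary point $\hat\theta$
\STATE $A\leftarrow18sL^2\log(1/\delta)/(\epsilon n)^2$, $K\leftarrow\lceil\sqrt{2H\Gamma/A}\rceil$, $\sigma^2\leftarrow AK/s$, $\theta[0]\leftarrow0$
\FOR{$k=0,\dots,K-1$}
\STATE Draw a fresh standard Gaussian vector $\xi[k]$
\STATE $\theta[k+1]\leftarrow\theta[k]-(\nabla\fD(\theta[k])+\sigma\xi[k])/H$
\ENDFOR
\STATE Return $\hat\theta=\theta[k]$ for a uniformly random $k\in\{0,\dots,K-1\}$
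\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:gd}
Let $0<\epsilon\leq1$ and $0<\delta\leq1/e$. Under Assumption~\ref{assum:sparse}, Algorithm~\ref{alg:2} is $(\epsilon,\delta)$-differentially private. Under Assumptions~\ref{assum:sparse}--\ref{assum:gap},
\begin{align*}
\E\{\|\nabla\fD(\hat\theta)\|_2^2\}\leq\frac{18L\sqrt{sH\Gamma\log(1/\delta)}}{\epsilon n}.
\end{align*}
\end{proposition}

\begin{proof}
Answering $K$ adaptively chosen queries of $\ell_2$-sensitivity $\Delta$ with Gaussian noise of covariance $\sigma^2I$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private, where $\rho=K\Delta^2/(2\sigma^2)$~\cite{bun2016}. Here $\Delta=2L/n$, so $\rho=\epsilon^2/(9\log(1/\delta))$. The first privacy parameter is at most $\epsilon/9+2\epsilon/3\leq\epsilon$.

For accuracy, apply~\eqref{eqn:heat} at the point $\theta[k]-\nabla\fD(\theta[k])/H$ with $t=\sigma/H$, and then use Assumption~\ref{assum:smooth}. This gives
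\begin{align*}
\E\{\fD(\theta[k+1])\,|\,\theta[k]\}\leq\fD(\theta[k])-\frac{\|\nabla\fD(\theta[k])\|_2^2}{2H}+\frac{s\sigma^2}{2H}.
\end{align*}
Summing over $k$, we get $\E\{\|\nabla\fD(\hat\theta)\|_2^2\}\leq2H\Gamma/K+AK$. If $A\leq2H\Gamma$, this is at most $3\sqrt{2H\Gamma A}$, which is the stated bound. Otherwise $K=1$ and $\hat\theta=0$, and~\eqref{eqn:trivial} bounds the squared norm by $2H\Gamma\leq\sqrt{2H\Gamma A}$.
\end{proof}

\section{Optimality Results}
We compare the two algorithms with the best achievable gradient norm,
\begin{align*}
\mathfrak{R}(\epsilon,\delta):=\sup_{(\mathcal{Z},\ell)}\ \inf_{\mathcal{A}}\ \sup_{\mathcal{D}}\ \E\{\|\nabla\fD(\mathcal{A}(\mathcal{D}))\|_2\}.
\end{align*}
Here $\ell$ satisfies Assumptions~\ref{assum:sparse} and~\ref{assum:smooth}, $\mathcal{A}$ is $(\epsilon,\delta)$-differentially private, and $\mathcal{D}\in\mathcal{Z}^n$ satisfies Assumption~\ref{assum:gap}. Throughout this section,
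\begin{align}\label{eqn:range}
0<\epsilon\leq1,\qquad0\leq\delta\leq\frac{\epsilon^2}{8s},\qquad\lambda:=\min\{s,\log(1/\delta)\},
\end{align}
with $\lambda=s$ when $\delta=0$. We first put the known lower bound for mean estimation~\cite{steinke2016} in the form that we need.

\begin{proposition}\label{prop:mean}
There are an integer $m$ with $\min\{n,\sqrt{s\lambda}/\epsilon\}/900\leq m\leq n$ and a distribution on $m$-tuples of unit vectors in $\R^s$ with the following property. If $\bar v$ is the mean of the tuple and $y$ is the output of any $(\epsilon,\delta)$-differentially-private algorithm on the tuple, then $\E\{\|y-\bar v\|_2\}\geq1/6$.
\end{proposition}

\begin{proof}
Iterating the definition of privacy shows that inputs differing in at most $g$ records satisfy it with parameters $(g\epsilon,\delta(e^{g\epsilon}-1)/\epsilon)$.

Suppose first that $s<225$. Take $m=\min\{n,\lfloor1/\epsilon\rfloor\}$, which is in the stated range because $\sqrt{s\lambda}<225$. Let all $m$ vectors equal the first basis vector times one uniformly random sign. The two possible inputs satisfy the privacy inequality with parameters $(1,1/4)$. Let $p_+$ be the probability that $y_1\leq0$ under the positive sign, and $p_-$ the probability that $y_1>0$ under the negative sign. Then $1-p_\pm\leq ep_\mp+1/4$. Adding these inequalities gives
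\begin{align*}
\E\{\|y-\bar v\|_2\}\geq\frac{p_++p_-}{2}\geq\frac{3}{4(1+e)}\geq\frac16.
\end{align*}

Now suppose that $s\geq225$. Set $\mu:=\min\{s/225,\log(1/\delta)/2\}$, so that $\mu\geq1$ and $\mu\geq\lambda/225$. Define
\begin{align*}
g:=\min\{n,\lfloor\mu/\epsilon\rfloor\},\qquad
k:=\min\{\lfloor n/g\rfloor,\lfloor\sqrt{s/\mu}/15\rfloor\},\qquad m:=gk.
\end{align*}
Then $g,k\geq1$ and $m\leq n$. Moreover, $m\geq n/2$ or $m\geq\sqrt{s\mu}/(60\epsilon)$, so $m$ is in the stated range.

Draw $p$ uniformly from $[-1,1]^s$. Given $p$, draw independent vectors $x_1,\dots,x_k\in\{-1,1\}^s$ with independent entries and mean $p$, and let $\bar x$ be their average. The tuple consists of $g$ copies of each $x_i/\sqrt s$. Let $\hat y$ be $\sqrt s\,y$ with its entries clipped to $[-1,1]$. As a function of $(x_1,\dots,x_k)$, it is $(\mu,s^{-1/2})$-differentially private, since $\delta e^\mu/\epsilon\leq\sqrt\delta/\epsilon\leq s^{-1/2}$.

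Let $Z_i:=\langle\hat y,x_i-p\rangle$. Differentiating the probability mass function of the $x_i$ gives
\begin{align*}
\E\bigg\{\hat y_j\sum_{i=1}^k(x_{ij}-p_j)\,\bigg|\,p\bigg\}=(1-p_j^2)\frac{\partial}{\partial p_j}\E\{\hat y_j\,|\,p\}.
\end{align*}
We integrate by parts in $p_j$, sum over $j$, and use $\E\{\langle\bar x,p\rangle\}=s/3$ to get
\begin{align}\label{eqn:finger}
\sum_{i=1}^k\E\{Z_i\}=2\E\{\langle\hat y,p\rangle\}\geq\frac{2s}{3}-2\E\{\|\hat y-\bar x\|_1\}.
\end{align}
If $x_i$ is replaced in the input by a fresh copy, the output becomes independent of $x_i$ given $p$. Privacy and Hoeffding's inequality thus give $\Prob\{Z_i>t\}\leq e^{\mu-t^2/(2s)}+s^{-1/2}$ for $t\geq0$. We have $Z_i\leq2s$. Bounding the tail by one below $\sqrt{2s\mu}$ and integrating the rest, we obtain
\begin{align*}
\E\{Z_i\}\leq\sqrt{2s\mu}+\sqrt{\pi s/2}+2\sqrt s\leq5\sqrt{s\mu}.
\end{align*}
The left-hand side of~\eqref{eqn:finger} is therefore at most $s/3$, and $\E\{\|\hat y-\bar x\|_1\}\geq s/6$. Finally, $\|y-\bar v\|_2\geq\|\hat y-\bar x\|_1/s$.
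\end{proof}

We now place independent copies of this problem on disjoint blocks of coordinates.

\begin{proposition}\label{prop:lower}
There is a universal constant $c>0$ such that
\begin{align*}
\mathfrak{R}(\epsilon,\delta)\geq c\min\Bigg\{L_0,\ \sqrt{\frac{LL_0\sqrt{s\lambda}}{\epsilon n}},\ \frac{L\sqrt{d\lambda}}{\epsilon n}\Bigg\}.
\end{align*}
\end{proposition}

\begin{proof}
Take $m$ from Proposition~\ref{prop:mean} and set
\begin{align*}
L':=\min\{L,L_0n/m\},\quad N:=\lceil mL'/L_0\rceil,\quad B:=\min\{\lfloor d/s\rfloor,\lfloor n/N\rfloor\}.
\end{align*}
Then $L'\geq L_0$, $m\leq N\leq\min\{n,2mL'/L_0\}$, and $B\geq1$. Let $\theta^{(1)},\dots,\theta^{(B)}$ be disjoint blocks of $s$ coordinates of $\theta$. On $\R^s$, define the Huber function
\begin{align*}
\psi(x):=\max_{\|y\|_2\leq L'/2}\bigg[\langle x,y\rangle-\frac{\|y\|_2^2}{2H}\bigg].
\end{align*}
Its gradient is the projection of $Hx$ onto the ball of radius $L'/2$. A record is either null, with zero loss, or a pair $(j,v)$ with $j\in\{1,\dots,B\}$, $\|v\|_2\leq1$, and
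\begin{align*}
\ell(\theta;(j,v)):=\psi(\theta^{(j)})-(L'/2)\langle v,\theta^{(j)}\rangle.
\end{align*}
This loss satisfies Assumptions~\ref{assum:sparse} and~\ref{assum:smooth}.

Each block receives $N$ records. Of these, $m$ carry an independent tuple from Proposition~\ref{prop:mean}, with mean $\bar v_j$, and the others carry $v=0$. The remaining $n-BN$ records are null. With $c_j:=mL'\bar v_j/(2N)$,
\begin{align*}
\fD(\theta)=\frac Nn\sum_{j=1}^B\big[\psi(\theta^{(j)})-\langle c_j,\theta^{(j)}\rangle\big].
\end{align*}
Since $\|c_j\|_2\leq L_0/2\leq L'/2$, each bracket is at least $-L_0^2/(8H)\geq-\Gamma$. Also $\fD(0)=0$ and $BN\leq n$, so Assumption~\ref{assum:gap} holds.

Let $\theta$ be the output of an $(\epsilon,\delta)$-differentially-private algorithm, and put $y_j:=2N\nabla\psi(\theta^{(j)})/(mL')$. Block $j$ of $\nabla\fD(\theta)$ equals $(\alpha/2)(y_j-\bar v_j)$, where
\begin{align*}
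\alpha:=\frac{mL'}{n}=\min\bigg\{\frac{Lm}{n},L_0\bigg\}\geq\frac1{900}\min\bigg\{\frac{L\sqrt{s\lambda}}{\epsilon n},L_0\bigg\}.
\end{align*}
Conditionally on the other blocks, $y_j$ is a private function of the $j$-th tuple, so $\E\{\|y_j-\bar v_j\|_2\}\geq1/6$. We also have $B\geq\min\{d/s,L_0/\alpha\}/4$. The Cauchy--Schwarz inequality now gives
\begin{align*}
\E\{\|\nabla\fD(\theta)\|_2\}
&\geq\frac{\alpha}{2\sqrt B}\sum_{j=1}^B\E\{\|y_j-\bar v_j\|_2\}\\
&\geq\frac{\alpha\sqrt B}{12}
\geq\frac1{24}\min\{\alpha\sqrt{d/s},\sqrt{\alpha L_0}\}.
\end{align*}
The supremum over datasets is at least this average. Substituting the bound on $\alpha$ and using $d\geq s$ gives the claim.
\end{proof}

With both sides in place, we can state the main result in full.

\setcounter{theorem}{0}
\begin{theorem}\label{tho:1}
There are universal constants $c,C>0$ such that the following hold under~\eqref{eqn:range}.
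\begin{itemize}
\item[(a)] Let $T=\lceil\log_2(2+H\Gamma\epsilon^2n^2/(sL^2))\rceil$ and $\Lambda=\log(4dT(2+\epsilon n))$. Then
\begin{align*}
\mathfrak{R}(\epsilon,0)&\geq c\min\bigg\{L_0,\ \sqrt{\frac{LL_0s}{\epsilon n}},\ \frac{L\sqrt{sd}}{\epsilon n}\bigg\},\\
\mathfrak{R}(\epsilon,0)&\leq C\min\bigg\{L_0,\ T\sqrt\Lambda\sqrt{\frac{LL_0s}{\epsilon n}},\ T^2\Lambda\frac{L\sqrt{sd}}{\epsilon n}\bigg\}.
\end{align*}
\item[(b)] If $\delta>0$ and $d\geq\epsilon n\sqrt s$, then
\begin{align*}
\mathfrak{R}(\epsilon,\delta)&\geq c\min\bigg\{L_0,\ \frac{(L^2L_0^2\,s\min\{s,\log(1/\delta)\})^{1/4}}{\sqrt{\epsilon n}}\bigg\},\\
\mathfrak{R}(\epsilon,\delta)&\leq C\min\bigg\{L_0,\ \frac{(L^2H\Gamma\,s\log(1/\delta))^{1/4}}{\sqrt{\epsilon n}}\bigg\}.
\end{align*}
The upper bound holds for every $d$.
\end{itemize}
\end{theorem}

\begin{proof}
The lower bound in (a) is Proposition~\ref{prop:lower} with $\lambda=s$. For (b), the inequalities $d\geq\epsilon n\sqrt s$, $\lambda\geq1$, and $L\geq L_0$ show that the third term in Proposition~\ref{prop:lower} is at least the second, so it can be dropped. The upper bound in (b) follows from~\eqref{eqn:trivial}, Proposition~\ref{prop:gd}, and Jensen's inequality.

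It remains to prove the upper bound in (a). Its first term follows from~\eqref{eqn:trivial}, and this term is the smallest if $L_0\leq L/(\epsilon n)$. Assume therefore that $L_0>L/(\epsilon n)$. Run Algorithm~\ref{alg:1} with $\beta=1/(2+\epsilon n)$, which is private by Proposition~\ref{prop:privacy}, and let $g:=\nabla\fD(\theta[T])$.

Proposition~\ref{prop:utility}(ii) and~\eqref{eqn:l1} give $\E\{\|g\|_1^2\}\leq5sH\Gamma/2$. Together with $\|g\|_1\leq\sqrt sL$, this implies $\E\{\|g\|_1\}\leq2\sqrt sL_0$. On the event in Proposition~\ref{prop:utility}(i), we have $\|g\|_2\leq\min\{\sqrt{\tau\|g\|_1},\tau\sqrt d\}$. Outside it, we have $\|g\|_2\leq L$. Hence
\begin{align*}
\E\{\|g\|_2\}\leq\min\Big\{\sqrt{2\tau\sqrt sL_0},\ \tau\sqrt d\Big\}+\frac{L}{\epsilon n}.
\end{align*}
The last term is at most both $\sqrt{LL_0s/(\epsilon n)}$ and $L\sqrt{sd}/(\epsilon n)$. Substituting $\tau=24\sqrt sLT^2\Lambda/(\epsilon n)$ finishes the argument.
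\end{proof}

Part (a) is tight up to logarithmic factors in all of $n$, $\epsilon$, $s$, $d$, $L$, $H$, and $\Gamma$. In part (b), the bounds agree up to a universal constant when $H\Gamma\leq L^2$ and $\delta\geq e^{-s}$. For smaller $\delta$, they differ by at most a further factor $(\log(1/\delta)/s)^{1/4}$. For $H\Gamma>L^2$, they differ by at most a further factor $(H\Gamma/L^2)^{1/4}$, which is one of the constants omitted in~\eqref{eqn:old}. Thus~\eqref{eqn:old} is not optimal, and the high-dimensional rate has exponent $1/2$ under either notion of privacy.

\section{Conclusions}
We settled the high-dimensional rate for privately finding stationary points of non-convex losses with sparse gradients. Under pure privacy, logarithmically many sparsified updates are optimal up to logarithmic factors in every dimension. Under approximate privacy, sparse gradients force sparse Hessians, which makes noisy gradient descent optimal in high dimension. We do not know whether the pure-privacy rate can be reached in polynomial time. Our bounds also leave open the approximate-privacy rate for $d<\epsilon n\sqrt s$, and its exact dependence on $H\Gamma/L^2$ when this ratio is large.

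\end{document}
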